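\documentclass[twocolumn,amsmath,nofootinbib]{revtex4}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\KL{d_{\rm KL}}
\def\En{\mathcal{E}}

\begin{document}

\title{Pareto-optimal data compression for ternary classification tasks:\\ an entropic honeycomb theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much information about a class label $Y$ can survive when data $X$ are compressed to entropy $H$? For two classes, the answer is found by cutting a line segment into intervals. For three classes one must cut up a triangle, which raises an old question of quantization theory: which partition of the plane has the smallest mean squared error for a given entropy? We prove that it is the regular honeycomb, and that every nearly optimal partition consists almost entirely of nearly regular hexagons. This settles Gersho's conjecture for entropy-constrained quantization with squared error in two dimensions. It also settles the planar quadratic case of a conjecture of Bouchitt\'e, Jimenez and Mahadevan. We deduce that the Pareto frontier of a three-class task lies $[5/(36\sqrt3)+o(1)]\,e^{h_F-H}$ below $I(X,Y)$ as $H\to\infty$, whenever the class probabilities have finite differential entropy $h_F$ in the Fisher metric. In this limit, deterministic compression needs $\log_2[5\pi e/(18\sqrt3)]\approx0.454$ bits more than the Information Bottleneck rate, whatever the task. Finally, we show that Gersho's conjecture for entropy-constrained quantization is false in every dimension $d\ge2$ when squared error is replaced by a sufficiently high power.
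\end{abstract}

\maketitle

\section{Introduction}

Anyone who sorts observations into categories is performing lossy compression. Detailed data $X$ are replaced by a short description $Z=g(X)$, in the hope of keeping what $X$ reveals about a label $Y\in\{1,...,n\}$. The best possible bargain between stored and useful information is the Pareto frontier
\begin{equation}
I_*(H)\equiv\sup_{\{g:\,H[g(X)]\le H\}}I[g(X),Y].
\end{equation}
We measure information in nats unless we say otherwise.

Tegmark and Wu \cite{TW} showed that nothing is lost by first replacing $X$ with its vector $W$ of class probabilities. For $n=2$, this vector lies on a line segment, and they traced the frontier by binning the segment into intervals. They asked how to go beyond two classes.

For $n=3$, the vector $W$ lies in a triangle, so a bin has a shape as well as a size. Our main goal is to find the best shape. We will prove that, as the bins become small, they should be regular hexagons of equal area in the Fisher metric, and that
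\begin{equation}\label{headline}
I(X,Y)-I_*(H)=\left[\frac{5}{36\sqrt3}+o(1)\right]e^{h_F-H}.
\end{equation}
The task enters only through one number $h_F$, defined in equation~(\ref{hF}).

\subsection{Objectives \& relation to prior work}

Optimal binning for two classes is well understood \cite{KY,TW}. For more classes, the frontier has been explored by heuristic search \cite{TTC}, the worst-case information loss with $M$ bins is known to have order $M^{-2/(n-1)}$ \cite{KT}, and closely related optimization problems are NP-hard \cite{CL,BV}.

The obstacle to a sharp formula such as equation~(\ref{headline}) is geometric. A {\it quantizer} of a random vector $U$ consists of a discrete variable $Z$, jointly distributed with $U$, and a point $z_i$ (a {\it site}) for each value $i$ of $Z$. For $U$ uniform on the unit cube in $\R^d$, define
\begin{eqnarray}
a_{d,r}&\equiv&\inf\ M^{r/d}\,\E|U-z_Z|^r,\\
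b_{d,r}&\equiv&\inf\ e^{rH(Z)/d}\,\E|U-z_Z|^r,
\end{eqnarray}
where $M$ is the number of sites. These are Zador's constants \cite{Zador,GLL}. They govern fine quantization with a limited number of bins and with limited entropy, respectively. Clearly $b_{d,r}\le a_{d,r}$. We abbreviate $b_d\equiv b_{d,2}$.

In 1979, Gersho \cite{Gersho} conjectured that optimal cells are asymptotically congruent copies of a single tile. Applied to entropy-constrained quantization, his conjecture predicts $b_{d,r}=a_{d,r}$; see \cite{GN} for a survey. On the line, $b_1=a_{1,2}=1/12$ \cite{GP}. In the plane, the hexagon theorem of Fejes T\'oth \cite{FT,Newman} gives
\begin{equation}
a_{2,2}=G\equiv\frac{5}{18\sqrt3}=0.160375...,
\end{equation}
the moment of inertia of a regular hexagon of unit area. To our knowledge, the value of $b_2$ has remained open. The difficulty is that a tiny cell costs almost no entropy. Tiny cells might therefore be used to round off the corners of large ones, and round cells are better than hexagons.

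The two problems are connected by the R\'enyi entropies
\begin{equation}
H_\alpha(Z)\equiv\frac{1}{1-\alpha}\ln\sum_i p_i^\alpha,\qquad p_i\equiv P(Z=i),
\end{equation}
which decrease from $\ln M$ at $\alpha=0$ to $H(Z)$ at $\alpha=1$. Bouchitt\'e, Jimenez and Mahadevan \cite{BJM} conjectured that the honeycomb remains optimal for all $\alpha<1$. Bourne, Peletier and Theil \cite{BPT} proved this for $\alpha=1/2$, and Bourne and Cristoferi \cite{BC} for $\alpha\le0.583$. We prove it for a range that extends past Shannon entropy (Table~\ref{tab}).

\begin{table}[h]
\begin{tabular}{|l|l|}
\hline
What is constrained?&Honeycomb optimal by\\
\hline
Number of cells ($\alpha=0$)&\cite{FT}\\
$H_\alpha$, $\alpha=1/2$&\cite{BPT}\\
$H_\alpha$, $\alpha\le0.583$&\cite{BC}\\
$H$, and all $H_\alpha$ with $\alpha\le1.1$&Theorem~\ref{honey}\\
\hline
\end{tabular}
\caption{Planar quantization with squared error.\label{tab}}
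\end{table}

Our proof follows the plan of \cite{BPT,BC}: pass to an optimal partition into polygons, bound their areas from below, and sum an inequality that is linear in the number of sides. The decisive new step is the area bound in Lemma~\ref{small}. It dissolves a cell of area $v$ into {\it all} of its neighbors at a cost of order $v^{3/2}$, while the saving is nearly linear in $v$. A qualitative relative of this bound, finiteness of optimal entropy-constrained codebooks, was studied in \cite{GLCB}.

Section~\ref{MethodSec} proves the honeycomb theorem and connects it to classification. Section~\ref{ResultsSec} derives the three-class frontier and shows where Gersho's conjecture fails. We conclude in Section~\ref{ConcSec}.

\section{Method}\label{MethodSec}

\subsection{Optimal binning of the plane}

\begin{theorem}\label{honey}
{\bf (Entropic Honeycomb Theorem):} Let $U$ be uniform on a square of area $A$. Every quantizer of $U$, deterministic or not, satisfies
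\begin{equation}\label{main}
D\equiv\E|U-z_Z|^2\ \ge\ G\,A\,e^{-H_\alpha(Z)}
\end{equation}
for all $0\le\alpha\le1.1$. In particular, $b_2=a_{2,2}=G$.
\end{theorem}

Fine honeycombs approach equality, so the last sentence follows from inequality~(\ref{main}). We prove this inequality in four steps.

\subsubsection{Reduction to an energy minimizer}

Since $H_\alpha$ is nonincreasing in $\alpha$, we may take $\alpha=1.1$. We may also assume that there are finitely many sites. Indeed, project the sites onto the square and merge all values of $Z$ beyond the $M$th. Merging cannot increase $H_\alpha$, and its effect on $D$ vanishes as $M\to\infty$.

A {\it configuration} consists of $M$ sites $z_i$ and functions $\chi_i\ge0$ with $\sum_i\chi_i=1$. For a quantizer, $\chi_i(x)=P(Z=i|U=x)$. Its areas, moments and energy are
\begin{eqnarray}
&&v_i\equiv\int\chi_i,\qquad m_i\equiv\int\chi_i(x)|x-z_i|^2dx,\nonumber\\
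&&\En\equiv\sum_i\left[\frac{m_i}{G}+s(v_i)\right],\quad s(v)\equiv10(v-v^{1.1}).\quad
\end{eqnarray}
Rescale the square so that $D=G$. Then
$$\En/A=11-10\left(Ae^{-H_{1.1}}\right)^{0.1},$$
so inequality~(\ref{main}) is equivalent to
\begin{equation}\label{goal}
\En\ge A.
\end{equation}

Place copies of the configuration side by side to fill a square of side at least 10, and identify opposite edges. This does not increase the energy per unit area. It therefore suffices to prove inequality~(\ref{goal}) for every configuration on such a torus, where $A$ now denotes the area of the torus and distances are measured on it.

Fix $0<\eta\le0.005$. We will prove inequality~(\ref{goal}) for a minimizer of $\En+\eta M$. Every configuration then has $\En+\eta M\ge A$, and letting $\eta\to0$ finishes the proof. The following description of a minimizer is the usual optimality condition for entropy-constrained quantizers \cite{CLG}.

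\begin{lemma}
There is a minimizer of $\En+\eta M$, over all $M$ and all configurations, in which every $v_i>0$ and each point $x$ is assigned to a site with the smallest cost
$$\phi_i(x)\equiv|x-z_i|^2/G+s'(v_i).$$
When the sites are repeated periodically in the plane, the cells are convex polygons $P_i$.
\end{lemma}

\begin{proof}
Strict concavity gives $s(v)\le s'(a)v+a^{1.1}$, with equality only for $v=a$. For $a\in[0,A]^M$, define
\begin{eqnarray}\label{F}
F(z,a)&\equiv&\int\min_i\left[\frac{|x-z_i|^2}{G}+s'(a_i)\right]dx\nonumber\\
&&+\sum_i a_i^{1.1}+\eta M.
\end{eqnarray}
Every configuration has $\En+\eta M\ge F(z,v)$. Conversely, assigning each $x$ to a minimizing index yields a configuration with $\En+\eta M\le F(z,a)$, with equality only if $v=a$.

For each $M$, the function $F$ is continuous on a compact set, and $F\ge As'(A)+\eta M$. Thus $F$ has a global minimizer. The associated configuration minimizes $\En+\eta M$ and has $v=a$.

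No cell has zero area and no two sites coincide, since otherwise we could drop a site and lower $F$. In the plane, the difference between the costs of two distinct sites is a nonconstant affine function, so the cells are convex polygons.
\end{proof}

We work with this minimizer for the rest of the proof.

\subsubsection{Cells are neither large nor long}

\begin{lemma}\label{large}
Every cell has area less than $3$ and lies within distance $1.3$ of its site.
\end{lemma}

\begin{proof}
Consider a cell of area $v$ with site $z$. The mean of $|x-z|$ over the cell is at least its value $\frac23\sqrt{v/\pi}$ for a disc centered at $z$. Averaging over directions, we find a unit vector $u$ for which the mean $t$ of $|u\cdot(x-z)|$ satisfies
$$t\ge\frac{4}{3\pi}\sqrt{\frac v\pi}.$$
Split the cell according to the sign of $u\cdot(x-z)$, and use the sites $z\pm tu$. The moment falls by at least $t^2v$, which saves energy at least
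$$\frac{16v^2}{9\pi^3G}>0.35\,v^2.$$
By concavity, the $s$-terms rise by at most
$$2s(v/2)-s(v)=10(1-2^{-0.1})v^{1.1}<0.7\,v^{1.1}.$$
For $v\ge3$, the net saving exceeds $\eta$, which is impossible. Hence all $v_i<3$, and
$$s'(v_i)>10-11\cdot3^{0.1}>-2.3.$$

Now put $\phi\equiv\min_i\phi_i$. Given any point $x$, carve out a new cell with site $x$, namely the disc $B$ of unit area centered at $x$. The new cell costs
$$\frac1{2\pi G}+s(1)+\eta<1.$$
Since $s(v-a)\le s(v)-as'(v)$, the old cells save at least $\int_B\phi$. Minimality therefore gives a point $y\in B$ with $\phi(y)\le1$.

The function
$$\psi(x)\equiv\min_i\sqrt{|x-z_i|^2+G[s'(v_i)+2.3]}$$
is 1-Lipschitz and equals $\sqrt{G[\phi(x)+2.3]}$. For $x\in P_i$, we conclude that
$$|x-z_i|\le\psi(x)\le\sqrt{3.3\,G}+\pi^{-1/2}<1.3.\qedhere$$
\end{proof}

\subsubsection{Cells are not tiny}

\begin{lemma}\label{small}
Every cell has area greater than $0.01$.
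\end{lemma}

\begin{proof}
Let $P_i$ have area $v$. Each of its sides lies on a line where $\phi_i$ equals the cost $\phi_j$ of an adjacent cell. By Lemma~\ref{large}, $|z_i-z_j|<2.6$. In particular, $z_j$ is not a periodic copy of $z_i$.

The affine function $\phi_j-\phi_i$ vanishes on that line and has slope $2|z_i-z_j|/G$. Choosing the line nearest to $x\in P_i$ gives
\begin{equation}
\min_{j\ne i}\phi_j(x)-\phi_i(x)\le\frac{5.2}{G}\,{\rm dist}(x,\partial P_i).
\end{equation}
By the Brunn--Minkowski inequality, the points of $P_i$ at distance more than $t$ from its boundary have area at most $(\sqrt v-\sqrt\pi\,t)_+^2$. Integration over $t$ yields
$$\int_{P_i}{\rm dist}(x,\partial P_i)\,dx\le\frac{v^{3/2}}{3\sqrt\pi}.$$

Delete site $i$ from equation~(\ref{F}), leaving all other parameters unchanged. The integrand changes only on $P_i$, and the remaining terms fall by $v^{1.1}+\eta$. Since $F$ cannot decrease,
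$$v^{1.1}\le\frac{5.2}{3\sqrt\pi\,G}\,v^{1.5}<6.1\,v^{1.5}.$$
Thus $v>6.1^{-2.5}>0.01$.
\end{proof}

\subsubsection{Counting sides}

We use two classical facts \cite{FT}. First, in a periodic tiling of the plane by convex polygons, the average number of sides is at most 6, by Euler's formula. Second, a convex $k$-gon of area $v$ has moment
\begin{equation}\label{polygon}
m\ge G_kv^2,\quad G_k\equiv\frac1{2k}\left(\frac13\tan\frac\pi k+\cot\frac\pi k\right)
\end{equation}
about any point, with equality only for a regular $k$-gon centered at that point.

Since $G_k\ge1/(2\pi)$, the value for a disc, we have $G_k/G\ge1+\gamma_k$ for the numbers $\gamma_k$ in Table~\ref{numbers}. Its last two rows show that, for all real $v$,
\begin{equation}\label{quad}
\frac{(v-1)^2}{3}+\gamma_kv^2\ge\frac{\gamma_k}{1+3\gamma_k}\ge0.008\,(6-k).
\end{equation}
The last inequality has slack at least $10^{-4}$ unless $k=6$.

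\begin{table}[h]
\begin{tabular}{|c|ccccc|}
\hline
$k$&3&4&5&6&$\ge7$\\
\hline
$\gamma_k$&0.2&0.039&0.009&0&$-0.0077$\\
$\gamma_k/(1+3\gamma_k)\ge$&0.125&0.034&0.0087&0&$-0.0079$\\
$0.008\,(6-k)$&0.024&0.016&0.008&0&$\le-0.008$\\
\hline
\end{tabular}
\caption{Constants for a cell with $k$ sides.\label{numbers}}
\end{table}

\begin{lemma}\label{cell}
A convex $k$-gon of area $v\ge0.01$ and moment $m$ satisfies
$$m/G+s(v)-v\ge0.008\,(6-k).$$
\end{lemma}

\begin{proof}
The left side is at least $f(v)+\gamma_kv^2$, where
$$f(v)\equiv v^2+9v-10v^{1.1}.$$
We have $f(1)=f'(1)=0$, $f(0.01)>0.027$ and $f(1/2)>1/12$. The second derivative $f''(v)=2-1.1v^{-0.9}$ is increasing, and it is negative at $v=1/2$.

On $[0.01,1/2]$, the function $f$ is therefore concave, and
$$f(v)+\gamma_kv^2\ge0.027-0.0077/4>0.024.$$
This suffices because $k\ge3$.

For $v\ge1/2$, we use that
$$\frac{f(v)}{(v-1)^2}=\int_0^1(1-t)f''[1+t(v-1)]\,dt$$
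is increasing in $v$ and exceeds $1/3$ at $v=1/2$. Inequality~(\ref{quad}) now applies.
\end{proof}

By Lemma~\ref{small}, we may apply Lemma~\ref{cell} to every cell of the minimizer. Summing gives
$$\En-A\ge0.008\sum_i(6-k_i)\ge0,$$
which proves Theorem~\ref{honey}.\hfill$\square$

\subsection{Nearly optimal bins are nearly hexagonal}

Gersho's conjecture also concerns the shapes of the cells. Here it pays to have gone past $\alpha=1$: the inequality for $\alpha=1.1$ forces the areas to be nearly equal. We can then argue as in the stability theory for a fixed number of cells \cite{Gruber}.

Any sequence of partitions with $H\to\infty$ and $De^H/A\to G$ meets the hypothesis of the next theorem after rescaling to $A=e^H$.

\begin{theorem}\label{shape}
{\bf (Hexagonal Binning Theorem):} Consider deterministic quantizers of the uniform distributions on squares of area $A\to\infty$, such that
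$$D/G+H(Z)-\ln A\to1.$$
Then all but $o(A)$ of the area lies in cells whose symmetric difference with some regular hexagon of unit area has area $o(1)$.
\end{theorem}

\begin{proof}
Theorem~\ref{honey} gives
$$H-\ln A\ge H_{1.1}-\ln A\ge-\ln(D/G).$$
Since $y-\ln y$ has its unique minimum at $y=1$, it follows that $D\to G$ and that both $H$ and $H_{1.1}$ equal $\ln A+o(1)$.

The variable $\xi\equiv0.1\ln v_Z$ thus has $\E\xi\to0$ and $\E e^\xi\to1$. Hence $\E(e^\xi-1-\xi)\to0$, and $\xi\to0$ in probability. So there are $[1+o(1)]A$ {\it main cells} of area $1+o(1)$, and the others have total area $\delta A$ with $\delta\to0$.

Identify opposite edges of the square and keep only the main sites. Choose $R\to\infty$ with $R^2\delta\to0$ and $R^2=o(A)$. As long as some point is farther than $R$ from every site, add it as a site.

The discs of radius $R/2$ about the added sites are disjoint and stay at distance at least $R/2$ from the main sites. By Markov's inequality, their total area is at most $(\delta+4D/R^2)A=o(A)$. We end up with $M\le[1+o(1)]A$ distinct sites.

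Let their Voronoi cells have areas $\bar v_i$, moments $\bar m_i$ and $k_i$ sides. Then
$$\sum_i\bar m_i\le(D+R^2\delta)A=[G+o(1)]A.$$
Consequently the numbers
$$\sigma_i\equiv\bar m_i/G-2\bar v_i+1-0.008\,(6-k_i)$$
have sum at most $o(A)$. Inequalities~(\ref{polygon}) and~(\ref{quad}) give $\sigma_i\ge\frac23(\bar v_i-1)^2$, and also $\sigma_i\ge10^{-4}$ unless $k_i=6$. In particular, $\sum_i\sigma_i\ge0$, which gives $\sum_i\bar m_i\ge G(2A-M)\ge[G-o(1)]A$.

It also follows that all but $o(A)$ of the area is covered by Voronoi hexagons of area $1+o(1)$ and moment $G+o(1)$. Convex sets with these areas and moments stay within a bounded distance of their sites. By compactness and the equality case of inequality~(\ref{polygon}), these hexagons are within $o(1)$ of regular ones centered at their sites. Call them {\it good}.

Finally, consider the excess of $|x-z_Z|^2$ over the squared distance from $x$ to the nearest site. Its integral over the main cells is at most
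$$DA-\sum_i\bar m_i+R^2\delta A=o(A).$$
The site of a good hexagon is at distance more than 1 from all other sites. A point at depth $t$ inside a good hexagon therefore has excess at least $2t$ if it is assigned elsewhere.

Letting $t\to0$ slowly, we see that all but $o(A)$ of the area of the main cells lies in good hexagons about their own sites. Main cells and good hexagons both have area $1+o(1)$, so the theorem follows.
\end{proof}

\subsection{Mapping the frontier}

We now return to classification. Let $W_i\equiv P(Y=i|X)$ and $d\equiv n-1$. Since $P(Y|Z)=\E[W|Z]$, the information lost by a compression $Z$ is
\begin{equation}
\Delta(Z)\equiv I(X,Y)-I(Z,Y)=\E\,\KL(W,\E[W|Z]),
\end{equation}
where $\KL$ is the Kullback--Leibler divergence.

Between nearby interior points of the simplex, $\KL$ is approximately half the squared distance in the Fisher metric $\sum_i dw_i^2/w_i$. The volume element of this metric is $dw_1\cdots dw_d/\sqrt{w_1\cdots w_n}$. We assume from now on that $W$ has a density $p_F$ relative to this volume, and that its {\it Fisher entropy}
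\begin{equation}\label{hF}
h_F\equiv-\E\ln p_F(W)
\end{equation}
is finite. We do not require $W$ to avoid the boundary of the simplex, so arbitrarily confident predictions are allowed.

\begin{theorem}\label{frontier}
{\bf (Frontier Theorem):} For every fixed task as above, as $H\to\infty$,
\begin{equation}\label{general}
I(X,Y)-I_*(H)=\left[\frac{b_d}{2}+o(1)\right]e^{2(h_F-H)/d}.
\end{equation}
Moreover, with $c(\lambda)\equiv\frac d2\ln(e\lambda b_d/d)$,
\begin{equation}\label{lagr}
\inf_Z\,[H(Z)+\lambda\Delta(Z)]=h_F+c(\lambda)+o(1)
\end{equation}
as $\lambda\to\infty$, whether or not $Z$ may be randomized.
\end{theorem}

Formulas of this kind are familiar for locally quadratic distortions \cite{LCG,LZZ}, and a version for Bregman divergences with a fixed number of bins is proved in \cite{BP}. Appendix~\ref{AppA} gives a proof that handles the entropy constraint and the singularity of $\KL$ at the boundary.

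\section{Results}\label{ResultsSec}

\subsection{The three-class Pareto frontier}

\begin{theorem}\label{three}
{\bf (Ternary Compression Theorem):} Equation~(\ref{headline}) holds for every three-class task with finite $h_F$.

Suppose also that $p_F$ is continuous in the open triangle, and let $Z=g(W)$ be binnings with $H=H(Z)\to\infty$ and $\Delta(Z)\sim\frac G2e^{h_F-H}$. Then, with probability tending to one, the distribution of $W$ given $Z$ is within $o(1)$ in total variation of the uniform distribution on a hexagon. In the Fisher metric at its center, this hexagon is regular and has area $e^{h_F-H}$.
\end{theorem}

\begin{proof}
The first claim combines Theorems~\ref{honey} and~\ref{frontier}. For the second, put $\lambda=\frac2Ge^{H-h_F}$. Our binnings then attain equation~(\ref{lagr}) up to $o(1)$.

Fix $\epsilon>0$. Let $K$ be a small parallelogram on which the density is positive and constant to within a factor $e^{\pm\epsilon}$. Choose it to be a square in a constant metric for which $\KL$ on $K$ equals half the squared distance to within $e^{\pm\epsilon}$.

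Write the distribution of $W$ as a mixture of two components, the first uniform on $K$, and let $J$ label the component. By Pinsker's inequality, $\E[W|Z]-W\to0$ in probability. Lower semicontinuity of mutual information then gives
$$H(Z)\ge H(Z|J)+I(W,J)-o(1).$$
Also, $h_F$ is $I(W,J)$ plus the average Fisher entropy of the components, and $\Delta(Z)$ is at least their average loss. Each component obeys the lower bound in equation~(\ref{lagr}), so each must attain it up to $o(1)$.

Magnify $K$ so that areas grow by the factor $e^{-\epsilon}\lambda G/2$. For the uniform component we obtain
$$D/G+H(Z|J=1)-\ln A\le1+O(\epsilon)+o(1).$$
By Theorem~\ref{shape}, the bins cut almost all of $K$ into approximate hexagons of the stated shape and size. The relative errors vanish, uniformly in $K$, when $H\to\infty$ and then $\epsilon\to0$.

Since $Z$ predicts whether $W\in K$ with error probability tending to zero, these pieces typically carry almost all the probability of their bins. Finitely many disjoint sets $K$ of this kind contain all but $\epsilon$ of the distribution of $W$, which proves the claim.
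\end{proof}

\subsection{Analytic example and interpretation}

Suppose that $W$ is uniform on the triangle. Then $\E\ln W_i=-3/2$ and $h_F=9/4-\ln2$, so
$$I(X,Y)-I_*(H)\sim\frac{5e^{9/4}}{72\sqrt3}\,e^{-H}\approx0.380\,e^{-H}.$$

The map $w\mapsto2\sqrt w$ identifies the Fisher triangle with an octant of a sphere of radius 2. This octant has area $2\pi$, so $h_F\le\ln2\pi$. No task has a coefficient larger than $\pi G\approx0.504$.

The same map describes the optimal method. Take square roots of the three class probabilities, cover the octant with patches of a fine honeycomb, and record the hexagon into which each data point falls. To leading order, the hexagons should have the same size where data are plentiful as where they are scarce. Each extra bit halves the information loss, whereas for two classes it divides the loss by four.

\subsection{Where congruent bins fail}

The hexagon theorem for a fixed number of cells holds for every power of the error \cite{FT}. Under an entropy constraint, however, the tiny cells that we excluded in Lemma~\ref{small} can become profitable.

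\begin{theorem}\label{false}
For every $d\ge2$, there is an $r_0(d)$ such that $b_{d,r}<a_{d,r}$ for all $r\ge r_0(d)$.
\end{theorem}

The proof is in Appendix~\ref{AppB}. A tiling by congruent bounded cells has $e^H\sim M$ on a large cube, so it cannot do better than $a_{d,r}$. For these exponents, no such tiling is optimal under an entropy constraint.

\section{Conclusions \& Discussion}\label{ConcSec}

We have shown that the honeycomb is the best planar quantizer for a given entropy under squared error. This determines both the high-resolution Pareto frontier and the shape of the optimal clusters for three-class tasks. Theorem~\ref{honey} holds at every entropy, whereas our statements about classification are asymptotic and do not locate the frontier for a handful of bins.

\subsection{Relation to Information Bottleneck}

The Information Bottleneck \cite{TPB} permits noisy encoders and charges $I(Z,X)$ in place of $H(Z)$. Let $R_{\rm IB}(\Delta)$ be the least such rate with loss at most $\Delta$, and let $H_*(\Delta)$ be the least entropy.

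\begin{corollary}
For every three-class task with finite $h_F$,
$$\lim_{\Delta\to0}\,[H_*(\Delta)-R_{\rm IB}(\Delta)]=\ln(\pi eG),$$
which is about $0.454$ bits.
\end{corollary}

\begin{proof}
An optimal noisy encoder may be taken to depend only on $W$. A bounded vector $V\in\R^d$ with finite differential entropy has rate-distortion function $h(V)+\frac d2\ln[d/(2\pi eD)]+o(1)$ as $D\to0$ \cite{LZamir}.

Use this in Appendix~\ref{AppA} in place of Zador's theorem, together with the identity $I(Z,W)=I(Z,J)+I(Z,W|J)$. We obtain equation~(\ref{general}) for $R_{\rm IB}$, with $d/(2\pi e)$ in place of $b_d$. The two rates therefore differ by $\frac d2\ln(2\pi eb_d/d)+o(1)$, and $b_2=G$.
\end{proof}

For two classes, the same formula gives the familiar $0.255$ bits of scalar quantization \cite{GP}.

\subsection{Relation to phase transitions in DIB learning}

The Deterministic Information Bottleneck (DIB) \cite{SS} maximizes $I(Z,Y)-\beta H(Z)$. Its solutions were observed in \cite{TW} to jump between different numbers of clusters as $\beta$ varies.

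Equation~(\ref{lagr}) with $\lambda=1/\beta$, combined with equation~(\ref{headline}), gives the cumulative effect of these jumps for three classes. As $\beta\to0$, the optimal clusterings satisfy
$$\Delta\sim\beta,\qquad e^{H}\sim\frac{Ge^{h_F}}{2\beta}.$$
For a continuous density, Theorem~\ref{three} shows that their clusters become hexagons of Fisher area $2\beta/G$.

\subsection{Outlook}

For four or more classes, Theorem~\ref{frontier} reduces the high-resolution frontier to the constant $b_{n-1}$, which we have not determined. The natural candidate for four classes is the body-centered cubic lattice. The splitting and deletion arguments have counterparts in higher dimensions, but the count of sides does not.

In the plane, it would be interesting to find the exponent $r$ at which the honeycomb first loses its optimality, and the pattern of large and small cells that replaces it.

\appendix

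\section{Fine binning of the simplex is locally Euclidean}\label{AppA}

We prove Theorem~\ref{frontier} from two published results. Both concern a bounded random vector $V\in\R^d$ with finite differential entropy $h(V)$.

The first is Zador's theorem, as proved in \cite{GLL}. The least entropy of a quantizer of $V$ with mean squared error at most $D$ is $h(V)+\frac d2\ln(b_d/D)+o(1)$ as $D\to0$. Equivalently,
\begin{equation}\label{zador}
\inf\left[H(Z)+\tfrac\lambda2\,\E|V-z_Z|^2\right]=h(V)+c(\lambda)+o(1).
\end{equation}
Randomization does not lower this infimum, since we can reassign each point $x$ to an index minimizing $\frac\lambda2|x-z_i|^2-\ln p_i$.

The second is that rounding $V$ to a cubic grid of side $t\to0$ gives entropy $h(V)-d\ln t+o(1)$ \cite{LZeger}. Below, implied constants depend only on $n$.

{\it Cutting up the simplex.} Fix $\epsilon>0$. Choose $\tau>0$ so that $K_0\equiv\{w:\min_iw_i<\tau\}$ has probability at most $\epsilon$. Divide the rest of the simplex into finitely many convex pieces $K_1,...,K_m$.

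The Fisher metric is the Hessian of $\sum_i w_i\ln w_i$. If the pieces are small enough, Taylor's formula thus gives linear maps $T_j$ with
$$e^{-\epsilon}\le\frac{\KL(w,q)}{\frac12|T_j(w-q)|^2}\le e^{\epsilon}\quad\hbox{for } w\ne q\hbox{ in }K_j.$$

Let $J$ be the index of the piece containing $W$, ignoring pieces of probability zero. Let $h_j$ be the Fisher entropy of $W$ given $J=j$. Then
\begin{equation}\label{split}
h_F=H(J)+\E h_J.
\end{equation}
All $h_j$ are finite, since they are bounded above and $h_F$ is finite. For $j\ge1$, we have $h(T_jW|J=j)=h_j+O(\epsilon)$.

On $K_0$, we use $S(w)\equiv2\sqrt w$ and its orthogonal projection $V(w)$ onto the hyperplane perpendicular to $(1,...,1)$. On the positive part of the sphere, this projection is bi-Lipschitz and has Jacobian between $n^{-1/2}$ and 1. Hence $h(V(W)|J=0)=h_0+O(1)$.

{\it Lower bound.} We need only consider compressions with $H(Z)+\lambda\Delta(Z)\le h_F+c(\lambda)$. These have $\Delta(Z)\to0$, so $\E[W|Z]-W\to0$ in probability. The boundaries of the pieces have probability zero, so Fano's inequality gives $H(J|Z)\to0$. Therefore
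$$H(Z)=H(J)+H(Z|J)-o(1).$$

Let $\Delta_j$ be the loss of $Z$ conditional on $J=j$. Conditional means minimize expected divergence, so $\Delta(Z)\ge\E\Delta_J$. For $j\ge1$, these means lie in $K_j$, and equation~(\ref{zador}) gives
$$H(Z|J=j)+\lambda\Delta_j\ge h_j+c(\lambda)-O(\epsilon)-o(1).$$
For $j=0$, the Hellinger bound
$$\KL(w,q)\ge\tfrac14|S(w)-S(q)|^2\ge\tfrac14|V(w)-V(q)|^2$$
gives the same inequality with $O(1)$ in place of $O(\epsilon)$. Average over $J$, use equation~(\ref{split}), and let $\lambda\to\infty$ and then $\epsilon\to0$. This proves the lower bound in equation~(\ref{lagr}).

Taking $\lambda=(d/b_d)e^{2(H-h_F)/d}$ shows that $H(Z)\le H$ implies $\lambda\Delta(Z)\ge d/2-o(1)$. This is the lower bound in equation~(\ref{general}).

{\it Upper bound.} Record $J$. If $J=j\ge1$, quantize $T_jW$ with mean squared error at most $D$ as in Zador's theorem. The conditional loss is at most $e^\epsilon D/2$.

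If $J=0$, round $V(W)$ to a grid of side $\sqrt D$. Each resulting bin has diameter at most $\rho=O(\sqrt D)$ in the $S$-coordinates. Pick a point $w^0$ in the bin and let $q$ be the probability vector with $q_i\propto[S_i(w^0)+\rho]^2$. For small $D$, we have $\sqrt{q_i}\ge\rho/3$, and $|\sqrt{w_i}-\sqrt{q_i}|=O(\rho)$ throughout the bin. Thus
$$\KL(w,q)\le\sum_i\frac{(w_i-q_i)^2}{q_i}=O(D).$$

Altogether, this deterministic binning has loss at most $[1+O(\epsilon)]D/2$. By equation~(\ref{split}), its entropy is
$$h_F+\frac d2\ln\frac{b_d}{D}+O(\epsilon)+o(1).$$
Choosing $D$ to meet the entropy budget completes equation~(\ref{general}), and choosing $D=d/\lambda$ completes equation~(\ref{lagr}).\hfill$\square$

\section{Unequal cells win for high powers}\label{AppB}

We prove Theorem~\ref{false}. Let $N(L)$ be the least number of unit balls that cover a cube of side $L$ in $\R^d$. By subadditivity, $N(L)^{1/d}/L$ tends to a limit $\rho>0$. We will show that
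$$\sup_r b_{d,r}^{1/r}<\rho\le\liminf_{r\to\infty}a_{d,r}^{1/r}.$$

{\it The second inequality.} Fix $t,\epsilon>0$ with $t(1+2\epsilon)<\rho$, and suppose that $a_{d,r}<t^r$. By repeating a quantizer, we obtain for arbitrarily large $M$ a set of $M$ sites in a cube of volume $M$ whose mean $r$th-power error is below $t^r$.

As long as some point of the cube is farther than $t(1+2\epsilon)$ from all sites, add it as a site. The balls of radius $\epsilon t$ about the added sites are disjoint and stay farther than $t(1+\epsilon)$ from the original sites. At least a fraction $2^{-d}$ of each lies in the cube.

By Markov's inequality, at most $C(1+\epsilon)^{-r}M$ sites are added, where $C$ does not depend on $r$ or $M$. Letting $M\to\infty$ in the resulting covering gives
$$\rho^d\le[t(1+2\epsilon)]^d\,[1+C(1+\epsilon)^{-r}],$$
which is false for large $r$.

{\it The first inequality.} Here implied constants depend only on $d$. Take a covering of a large cube by $N(L)$ unit balls. Every ball of radius 2 contains $O(1)$ centers, since otherwise we could replace them by fewer centers covering the concentric ball of radius 3.

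Each Voronoi cell, intersected with the cube, is therefore a polytope with $O(1)$ facets and $O(1)$ vertices. It lies in the unit ball about its center, which we take as the origin.

Suppose that a point $x$ of the cell has $|x|>1-\epsilon$. A linear function on a polytope is maximized at a vertex, so some vertex $p$ satisfies $p\cdot x/|x|>1-\epsilon$. As $|p|\le1$, the direction $x/|x|$ is within $\sqrt{2\epsilon}$ of $p$. Such points $x$ consequently occupy volume $O(\epsilon\cdot\epsilon^{(d-1)/2})$ in each cell. For $d\ge2$, they form a fraction $O(\epsilon^{3/2})$ of the cube.

Quantize these exceptional points with a separate grid of $O(L^d)$ sites and error at most $1/2$. Assign all other points to their nearest center. For $\epsilon<1/2$, every error is now at most $1-\epsilon$. Describing first whether a point is exceptional and then its site shows that
$$H(Z)\le\ln N(L)+O\!\left(\epsilon^{3/2}\ln\frac1\epsilon\right).$$
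Rescaling to the unit cube and letting $L\to\infty$, we obtain for every $r$
$$b_{d,r}^{1/r}\le\rho\,(1-\epsilon)\exp\left[O\!\left(\epsilon^{3/2}\ln\frac1\epsilon\right)\right].$$
For a sufficiently small fixed $\epsilon$, the right side is less than $\rho$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{TW} M.~Tegmark and T.~Wu, Pareto-optimal data compression for binary classification tasks, Entropy {\bf 22}, 7 (2020); arXiv:1908.08961.
\bibitem{KY} B.~M.~Kurkoski and H.~Yagi, IEEE Trans. Inf. Theory {\bf 60}, 4544 (2014).
\bibitem{TTC} A.~K.~Tan, M.~Tegmark and I.~L.~Chuang, Entropy {\bf 24}, 771 (2022); arXiv:2204.02489.
\bibitem{KT} A.~Kartowsky and I.~Tal, IEEE Trans. Inf. Theory {\bf 65}, 917 (2019).
\bibitem{CL} F.~Cicalese and E.~Laber, arXiv:1812.07075 (2018).
\bibitem{BV} R.~Bruno and U.~Vaccaro, arXiv:2610.22272 (2026).
\bibitem{Zador} P.~L.~Zador, IEEE Trans. Inf. Theory {\bf 28}, 139 (1982).
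\bibitem{GLL} R.~M.~Gray, T.~Linder and J.~Li, A Lagrangian formulation of Zador's entropy-constrained quantization theorem, IEEE Trans. Inf. Theory {\bf 48}, 695 (2002).
\bibitem{Gersho} A.~Gersho, Asymptotically optimal block quantization, IEEE Trans. Inf. Theory {\bf 25}, 373 (1979).
\bibitem{GN} R.~M.~Gray and D.~L.~Neuhoff, IEEE Trans. Inf. Theory {\bf 44}, 2325 (1998).
\bibitem{GP} H.~Gish and J.~N.~Pierce, IEEE Trans. Inf. Theory {\bf 14}, 676 (1968).
\bibitem{FT} L.~Fejes T\'oth, {\it Lagerungen in der Ebene, auf der Kugel und im Raum} (Springer, Berlin, 1953).
\bibitem{Newman} D.~J.~Newman, IEEE Trans. Inf. Theory {\bf 28}, 137 (1982).
\bibitem{BJM} G.~Bouchitt\'e, C.~Jimenez and R.~Mahadevan, Asymptotic analysis of a class of optimal location problems, J. Math. Pures Appl. {\bf 95}, 382 (2011).
\bibitem{BPT} D.~P.~Bourne, M.~A.~Peletier and F.~Theil, Commun. Math. Phys. {\bf 329}, 117 (2014).
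\bibitem{BC} D.~P.~Bourne and R.~Cristoferi, Asymptotic optimality of the triangular lattice for a class of optimal location problems, Commun. Math. Phys. {\bf 387}, 1549 (2021).
\bibitem{GLCB} A.~Gy\"orgy, T.~Linder, P.~A.~Chou and B.~J.~Betts, IEEE Trans. Inf. Theory {\bf 49}, 3031 (2003).
\bibitem{CLG} P.~A.~Chou, T.~Lookabaugh and R.~M.~Gray, IEEE Trans. Acoust. Speech Signal Process. {\bf 37}, 31 (1989).
\bibitem{Gruber} P.~M.~Gruber, Geom. Dedicata {\bf 84}, 271 (2001).
\bibitem{LCG} J.~Li, N.~Chaddha and R.~M.~Gray, IEEE Trans. Inf. Theory {\bf 45}, 1082 (1999).
\bibitem{LZZ} T.~Linder, R.~Zamir and K.~Zeger, IEEE Trans. Inf. Theory {\bf 45}, 548 (1999).
\bibitem{BP} G.~Boutoille and G.~Pag\`es, arXiv:2604.02354 (2026).
\bibitem{TPB} N.~Tishby, F.~C.~Pereira and W.~Bialek, arXiv:physics/0004057 (2000).
\bibitem{LZamir} T.~Linder and R.~Zamir, IEEE Trans. Inf. Theory {\bf 40}, 2026 (1994).
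\bibitem{SS} D.~Strouse and D.~J.~Schwab, Neural Comput. {\bf 29}, 1611 (2017).
\bibitem{LZeger} T.~Linder and K.~Zeger, IEEE Trans. Inf. Theory {\bf 40}, 575 (1994).
\end{thebibliography}

\end{document}
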